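# Concentration of empirical risk estimates with the exact exponent and the optimal shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prashanth and Bhat proved concentration bounds for plug-in estimates of risk measures that are Hölder continuous in the Wasserstein distance. Their exponent is a worst case over all such risk measures, and their explicit bounds shift the accuracy by a term of order $n^{-1/2}$. Under the same exponential moment assumptions, we prove a bound that holds for every sample size $n$, has prefactor one, and has the exact large deviation exponent of the given risk measure and distribution. We also determine the smallest shift for which such a bound holds. For Lipschitz risk measures, a fixed accuracy and tails of order $\exp(-|t|^\beta)$, it is of order $n^{-2/3}$ if $\beta\ge 3/2$, and of order $n^{-1+1/(2\beta)}$ if $1\le\beta\le 3/2$. Our upper and lower bounds on the shift match at all failure probabilities between $e^{-n}$ and a small constant. The main step is a sharp estimate of the Wasserstein distance from the empirical distribution to a relative entropy ball around the true distribution.

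## 1 Introduction

Chernoff's bound for a sample mean holds for every sample size, has no prefactor, and has the exponent of Cramér's theorem. In risk-sensitive optimization, the mean is replaced by a nonlinear functional $\rho$ of the loss distribution $F$. Examples are conditional value-at-risk (CVaR), optimized certainty equivalents (OCE), spectral risk measures (SRM), utility-based shortfall risk (UBSR) and the value of cumulative prospect theory (CPT). The usual estimate is $\rho_n=\rho(F_n)$, where $F_n$ is the empirical distribution function (EDF) of $n$ independent samples. We ask how much of Chernoff's bound survives for this estimate.

Prashanth and Bhat (2022) call $\rho$ a risk measure of type (T1) if $|\rho(G)-\rho(H)|\le L\,W_1(G,H)^\kappa$, where $W_1$ is the Wasserstein distance. Suppose that $F$ has an exponential moment of order $\beta>1$. Their main theorem bounds $\mathbb P(|\rho_n-\rho(F)|>\epsilon)$ by $c_1\exp(-c_2n(\epsilon/L)^{2/\kappa})$ for $\epsilon\le L$, with the power $\beta/\kappa$ for larger $\epsilon$. For a sub-Gaussian distribution with parameter $s$, they give the explicit form
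$$
\mathbb P\Big(|\rho_n-\rho(F)|>L\Big(t+\frac{512s}{\sqrt n}\Big)^{\kappa}\Big)\le \exp\Big(-\frac{nt^2}{256\,e\,s^2}\Big),\qquad 0<t<16s\sqrt e. \tag{1}
$$
We call a vanishing term added to the accuracy, such as $512s/\sqrt n$, a *shift*.

These exponents depend on $\rho$ only through $L$ and $\kappa$. The exponent suggested by Sanov's theorem is
$$
I(\epsilon)=\inf\{\mathrm{KL}(G\|F):\ |\rho(G)-\rho(F)|>\epsilon\}, \tag{2}
$$
where $\mathrm{KL}$ denotes relative entropy. Our results are as follows.

1. For every (T1) risk measure, every $\beta\ge1$ and every $n$, we bound the shifted deviation probability by $e^{-nI(\epsilon)}$ (Theorem 3). We assume no convexity, monotonicity or differentiability. The exponent cannot be increased (Proposition 6).

2. At failure probability $e^{-x}$, the shift in Wasserstein distance is of order
$$
\frac{1}{\sqrt n\,(1+x)^{1/6}}+\frac{x^{\max\{1/3,\,1/(2\beta)\}}}{n}.
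$$
For sub-Gaussian distributions and fixed $\epsilon$ this is $n^{-2/3}$, which is smaller than the typical value of $W_1(F_n,F)$ itself.

3. Both terms are necessary for $x_0\le x\le n$, where $x_0$ is an absolute constant. This remains so if a prefactor $e^{o(x^{1/3})}$ is allowed (Theorem 7). The optimal shift therefore has a transition at $\beta=3/2$.

4. The upper bound extends to the truncated estimator for the second class, (T2), of Prashanth and Bhat, which contains the CPT value (Theorem 5).

**Table 1.** Bounds of the form $\text{prefactor}\times e^{-n\cdot\text{exponent}}$, for $\kappa=1$ and fixed $\epsilon$.

| Result | Exponent | Order of the shift | Prefactor |
|---|---|---|---|
| Bound (1), sub-Gaussian | $\epsilon^2/(256es^2L^2)$ | $n^{-1/2}$ | $1$ |
| Covering arguments, bounded support | $I(\epsilon)$ | any $\eta>0$ | $e^{O(1/\eta)}$ |
| Theorem 3, $\beta\ge3/2$ | $I(\epsilon)$ | $n^{-2/3}$ (optimal) | $1$ |
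| Theorem 3, $1\le\beta\le3/2$ | $I(\epsilon)$ | $n^{-1+1/(2\beta)}$ (optimal) | $1$ |

*Related work.* Bartl and Tangpi (2020) give finite-sample rates for law-invariant convex risk measures, and Gupte, Prashanth and Bhat (2026) for OCE risk. Bartl and Eckstein (2024) construct an estimator of CVaR with variance-dependent sub-Gaussian tails. Liang and Luo (2023) tighten confidence bounds by optimizing the risk over a norm ball around $F_n$. These works do not aim at the exponent (2). Bounds on $W_1(F_n,F)$ itself (Boissard, 2011; Fournier and Guillin, 2015; Dedecker, Fischer and Michel, 2026) give one exponent for all risk measures with the same $L$ and $\kappa$. Weber (2007) proves large deviation principles for empirical risk measures, which are asymptotic statements.

Csiszár (1984) showed that Sanov's upper bound holds without a prefactor for convex sets. The set in (2) is not convex in general. The standard remedy is to cover it by balls of radius $\eta$ and pay for their number (Dembo and Zeitouni, 1998, Exercise 6.2.19; Bolley, Guillin and Villani, 2007). On a bounded interval, this loses a term of order $n\eta+1/\eta\ge2\sqrt n$ in the logarithm of the probability. Corollary 4 reduces the loss to order $n^{1/3}$, which is optimal. Closest to our formulation are Liu, Van Parys and Lam (2023), who use relative entropy smoothed by the Wasserstein distance in robust optimization, and Bahmani (2022), who proves uniform Chernoff bounds with a chaining remainder.

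The power $2/3$ has a Gaussian precedent: it gives the rate of clustering in Strassen's law for Brownian motion (Grill, 1992; Talagrand, 1992). A Gaussian approximation replaces the entropy ball by an ellipsoid, so it does not yield $I(\epsilon)$ at fixed $\epsilon$. Our proofs use dyadic partitions and shells as in Fournier and Guillin (2015), and split multinomial relative entropy into binomial terms as in Agrawal (2020).

Section 2 states the Wasserstein estimate, and Section 3 describes the risk measures. Sections 4 and 5 give the upper and lower bounds. Section 6 contains the proofs, and Section 7 concludes.

## 2 Wasserstein distance and relative entropy

We identify a distribution on $\mathbb R$ with its distribution function. Throughout, $X,X_1,\dots,X_n$ are i.i.d. with distribution $F$, and $F_n$ is the EDF of $X_1,\dots,X_n$. For distributions with finite means,
$$
W_1(G,H)=\int|G(t)-H(t)|\,dt=\sup\Big\{\int f\,d(G-H):\ f\text{ is 1-Lipschitz}\Big\}. \tag{3}
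$$
Thus $W_1(G,H)$ is a norm of $G-H$, and
$$
\mathbb E\,W_1(F_n,F)\le n^{-1/2}\int\sqrt{F(t)(1-F(t))}\,dt. \tag{4}
$$

The relative entropy $\mathrm{KL}(G\|F)$ equals $\int\log(dG/dF)\,dG$ if $G\ll F$, and is infinite otherwise. It is convex in $G$ and satisfies the Donsker–Varadhan inequality
$$
\int f\,dG\le \mathrm{KL}(G\|F)+\log\int e^f\,dF. \tag{5}
$$
For a finite partition into sets $A$, the chain rule reads
$$
\mathrm{KL}(G\|F)=\sum_A G(A)\Big[\log\frac{G(A)}{F(A)}+\mathrm{KL}\big(G(\cdot|A)\,\|\,F(\cdot|A)\big)\Big]. \tag{6}
$$
We write $\mathrm{kl}(q\|p)$ for the relative entropy between Bernoulli distributions.

### 2.1 The tail condition

**(C)** There are $\beta\ge1$ and $\sigma>0$ such that $\mathbb E\exp(|X/\sigma|^\beta)\le e$.

If $\mathbb E\exp(\gamma|X|^\beta)\le M$, then (C) holds with $\sigma^\beta=\max\{1,\log M\}/\gamma$, by Jensen's inequality. So (C) covers the exponential moment condition of Prashanth and Bhat, including sub-Gaussian distributions ($\beta=2$), as well as their sub-exponential case ($\beta=1$).

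Condition (C) remains true, with the same $\sigma$, if $\beta$ is lowered to any $b\in[1,\beta]$. This follows from $u^b\le (b/\beta)u^\beta+1-b/\beta$ and Jensen's inequality.

We need a transport inequality of a standard kind (see Bolley and Villani, 2005).

**Lemma 1.** Assume (C), and let $D=\mathrm{KL}(G\|F)<\infty$. Then $W_1(G,F)\le3\sigma\sqrt D$ if $D\le1$, and $W_1(G,F)\le3\sigma D^{1/\beta}$ if $D>1$.

*Proof.* See Section 6.1.1.

### 2.2 Distance to an entropy ball

Let $\mathcal B(c)=\{G:\mathrm{KL}(G\|F)\le c\}$, and define
$$
\nu=\max\Big\{\frac13,\frac1{2\beta}\Big\},\qquad r_\beta(n,x)=\frac1{\sqrt n\,(1+x)^{1/6}}+\frac{x^\nu}{n}.
$$

**Theorem 2.** There is an absolute constant $C$ with the following property. Assume (C), and let $n\ge1$ and $x\ge0$. With probability at least $1-e^{-x}$, there exists $G\in\mathcal B(x/n)$ such that
$$
W_1(F_n,G)\le C\sigma\,r_\beta(n,x).
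$$

*Proof.* See Sections 6.1.2 and 6.1.3.

From now on, $C$ denotes this constant.

## 3 Risk measures and estimators

A risk measure is a real-valued function of a distribution. The two classes below are those of Prashanth and Bhat (2022), who also verify the examples.

### 3.1 Type (T1)

A risk measure $\rho$ is of type (T1), with parameters $L>0$ and $\kappa\in(0,1]$, if
$$
|\rho(G)-\rho(H)|\le L\,W_1(G,H)^\kappa
$$
for all $G,H$ with finite means. Its estimator is $\rho_n=\rho(F_n)$, and its exponent $I(\epsilon)$ is defined by (2), with $\inf\emptyset=\infty$. The following examples have $\kappa=1$:

- OCE risk with an $L$-Lipschitz disutility, including CVaR at level $\alpha$ with $L=(1-\alpha)^{-1}$;
- an SRM whose spectrum is bounded by $L$;
- UBSR whose loss function has slopes in $[k,K]\subset(0,\infty)$, with $L=K/k$.

### 3.2 Type (T2)

Let $G|_\tau$ be the image of $G$ under clipping to $[-\tau,\tau]$. A risk measure is of type (T2) if, for all $G,H$ and $\tau>0$,
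$$
|\rho(G)-\rho(H|_\tau)|\le L_1\tau^\gamma W_1(G,H)^{\alpha_1}+L_2\int_{K_1\tau}^\infty(1-G(t))^{\alpha_2}dt+L_3\int_{-\infty}^{-K_2\tau}G(t)^{\alpha_3}dt. \tag{7}
$$
All constants are positive, and $\alpha_1,K_1,K_2\le1$. An example is the CPT value with $\alpha$-Hölder weights and utilities whose slopes are bounded away from $0$ and $\infty$. It has $\alpha_1=\alpha$ and $\gamma=1-\alpha$.

The estimator is $\rho_{n,\tau}=\rho(F_n|_\tau)$, and the corresponding exponent is
$$
I_\tau(\epsilon)=\inf\{\mathrm{KL}(G\|F):\ |\rho(G|_\tau)-\rho(F)|>\epsilon\}.
$$

## 4 Concentration bounds under condition (C)

### 4.1 Risk measures of type (T1)

**Theorem 3.** Assume (C), and let $\rho$ be of type (T1). For every $n\ge1$, $\epsilon\ge0$ and finite $x\in[0,nI(\epsilon)]$,
$$
\mathbb P\Big(|\rho_n-\rho(F)|>\epsilon+L\big[C\sigma\,r_\beta(n,x)\big]^\kappa\Big)\le e^{-x}. \tag{8}
$$
In particular, if $I(\epsilon)<\infty$, one may take $x=nI(\epsilon)$.

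*Proof.* See Section 6.2.

The exceptional event is that of Theorem 2. For a given $x$, it is the same for all risk measures.

Any lower bound on $I(\epsilon)$ can be used in (8). With $u=(\epsilon/L)^{1/\kappa}/(3\sigma)$, Lemma 1 gives $I(\epsilon)\ge u^2$ for $u\le1$ and $I(\epsilon)\ge u^\beta$ for $u>1$. These are the two regimes in the theorem of Prashanth and Bhat.

The true exponent can be much larger. CVaR at level $\alpha$ is $(1-\alpha)^{-1/2}$-Lipschitz for the quadratic Wasserstein distance $W_2$. If $F=N(0,s^2)$, the inequality $W_2(G,F)^2\le2s^2\,\mathrm{KL}(G\|F)$ of Talagrand (1996) gives $I(\epsilon)\ge(1-\alpha)\epsilon^2/(2s^2)$. This exceeds the exponent in (1) by the factor $128e/(1-\alpha)$.

The shift can also be moved into the exponent.

**Corollary 4.** Assume (C), and let $\rho$ be of type (T1) with $\kappa=1$, such as an OCE risk, SRM or UBSR from Section 3.1. Suppose that $0<I(\epsilon)<\infty$ and that $I$ is differentiable at $\epsilon>0$. Then
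$$
\mathbb P(|\rho_n-\rho(F)|>\epsilon)\le\exp\big(-nI(\epsilon)+O(n^\nu)\big).
$$
For sub-Gaussian distributions the remainder is $O(n^{1/3})$.

*Proof.* See Section 6.2.

Since $I$ is nondecreasing, it is differentiable at almost every point where it is finite.

### 4.2 Risk measures of type (T2)

**Theorem 5.** Assume (C), let $\rho$ be of type (T2), and put $K=\min\{K_1,K_2\}$. For every $n\ge1$, $\tau>0$, $\epsilon\ge0$ and finite $x\in[0,nI_\tau(\epsilon)]$,
$$
\mathbb P\Big(|\rho_{n,\tau}-\rho(F)|>\epsilon+L_1(\tau/K)^\gamma\big[C\sigma\,r_\beta(n,x)\big]^{\alpha_1}\Big)\le e^{-x}.
$$
Without (C), the same bound holds with $\sigma=\tau$ and $\beta=2$.

*Proof.* See Section 6.2.

## 5 Lower bounds

The usual change of measure shows that the exponents are exact for every risk measure and distribution covered above.

**Proposition 6.** In the setting of Theorem 3, for every sequence $\eta_n\to0$,
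$$
\liminf_{n\to\infty}\frac1n\log\mathbb P\big(|\rho_n-\rho(F)|>\epsilon+\eta_n\big)\ge-I(\epsilon).
$$
In the setting of Theorem 5, the same holds for $\rho_{n,\tau}$ and $I_\tau$, with $\tau$ fixed.

*Proof.* See Section 6.3.1.

We turn to the shift. Write $W_1(G,\mathcal B(c))=\inf_{H\in\mathcal B(c)}W_1(G,H)$.

**Theorem 7.** There are absolute constants $c_0,x_0>0$ such that the following hold.

(a) Suppose that $F$ satisfies (C) and has a density bounded by $b$. For all $x_0\le x\le n$,
$$
\mathbb P\Big(W_1(F_n,\mathcal B(x/n))>\frac{c_0}{b\sqrt n\,x^{1/6}}\Big)\ge e^{-x+c_0x^{1/3}}.
$$

(b) For each $\beta\ge1$ there is a distribution $F$ satisfying (C) with $\sigma=4$ such that, for all $x_0\le x\le n$,
$$
\mathbb P\big(W_1(F_n,\mathcal B(x/n))>c_0\,r_\beta(n,x)\big)\ge e^{-x+c_0x^{1/3}}.
$$

(c) For each $F$ as in (a), there is a (T1) risk measure with $\kappa=1$ and $I(\epsilon)=\epsilon$ on $[0,1)$ such that, for all $n\ge2x_0$,
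$$
\mathbb P\big(|\rho_n-\rho(F)|>\tfrac12\big)\ge\exp\big(-nI(\tfrac12)+c_0(n/2)^{1/3}\big).
$$

*Proof.* See Sections 6.3.2 and 6.3.3.

To apply (a) and (b) to risk estimation, take $\rho(G)=W_1(G,\mathcal B(x/n))^\kappa$. This risk measure is of type (T1) with $L=1$, and it has $\rho(F)=0$ and $nI(0)\ge x$. It does not depend on $n$ when $x/n$ is fixed. By (b), inequality (8) becomes false if $C$ is replaced by a small constant, even with a prefactor $e^{o(x^{1/3})}$.

If $\beta\ge3/2$ and $x\le n$, then $r_\beta(n,x)\le2n^{-1/2}x^{-1/6}$. Part (a) then shows that the shift has the optimal order for each $F$ with a bounded density, including the Gaussian. Part (c) shows that the remainder $n^{1/3}$ in Corollary 4 is attained.

## 6 Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C_1,C_2,\dots$ are absolute constants.

### 6.1 Proofs for Section 2

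By scaling, we take $\sigma=1$. Then $\mathbb Ee^{|X|}\le e$, so $\mathbb E|X|\le1$ and $\mathbb P(|X|\ge t)\le e^{1-t}$.

#### 6.1.1 Proof of Lemma 1

By (5), $\int|t|^\beta dG\le1+D$. If $D>1$, this gives $W_1(G,F)\le(2D)^{1/\beta}+1\le3D^{1/\beta}$.

Now let $0<D\le1$. If $f$ is 1-Lipschitz with $f(0)=0$, and $0<\lambda\le1$, then
$$
\log\mathbb Ee^{\lambda f(X)}-\lambda\mathbb Ef(X)\le\mathbb E\big[e^{\lambda f(X)}-1-\lambda f(X)\big]\le\lambda^2\,\mathbb E\big[e^{|X|}-1\big]\le2\lambda^2 .
$$
By (3) and (5), $W_1(G,F)\le D/\lambda+2\lambda$. Take $\lambda=\sqrt D$. ∎

#### 6.1.2 Distributions on an interval

Let $M$ be binomial with parameters $(N,p)$, and let $\Delta=N\,\mathrm{kl}(M/N\|p)$. Chernoff's bound gives $\mathbb P(\Delta>u)\le2e^{-u}$. Integrating,
$$
\mathbb Ee^{(1-\theta)\Delta}\le2/\theta,\qquad0<\theta\le1. \tag{9}
$$

The next lemma says how closely the EDF can be approximated with about $m$ additional units of entropy. The bound on the distance does not depend on how unlikely the sample is.

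**Lemma 8.** Let $H$ be a distribution on an interval of length $\ell$, and let $H_N$ be the EDF of $N\ge1$ independent samples from $H$. There is a function $Y\ge0$ of the sample, with $\mathbb P(Y>u)\le e^{-u}$ for all $u\ge0$, such that almost surely the following holds. For every $m>0$ there is a distribution $G$ with
$$
N\,\mathrm{KL}(G\|H)\le Y+12(1+m),\qquad N\,W_1(G,H_N)\le12\ell\min\big\{(N/m)^{1/2},(N/m)^2\big\}.
$$

*Proof.* **Step 1: histograms.** Let $\mathcal P_j$, $j\ge0$, be the nested partitions of the interval into $2^j$ intervals of equal length. Cells of $H$-measure zero almost surely contain no sample, and we omit them. Put
$$
G_j=\sum_{A\in\mathcal P_j}H_N(A)\,H(\cdot|A),\qquad D_j=N\,\mathrm{KL}(G_j\|H).
$$
Then $G_0=H$ and $W_1(G_j,H_N)\le\ell2^{-j}$.

For $A\in\mathcal P_{j-1}$, let $N_A$ be the number of samples in $A$. Let $p_A$ and $\hat p_A$ be the conditional probabilities of its left half under $H$ and $H_N$. By the chain rule,
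$$
\Delta_j:=D_j-D_{j-1}=\sum_{A\in\mathcal P_{j-1}}N_A\,\mathrm{kl}(\hat p_A\|p_A).
$$
Given the counts at level $j-1$, the variables $N_A\hat p_A$ are independent binomials. Hence, by (9),
$$
\mathbb E\big[e^{(1-\theta)\Delta_j}\,\big|\,\text{counts at level }j-1\big]\le(2/\theta)^{2^{j-1}}. \tag{10}
$$
To pass from $G_{j-1}$ to $G_j$, we move mass $N_A|\hat p_A-p_A|/N$ inside each $A$. Pinsker's inequality and Cauchy–Schwarz give
$$
N\,W_1(G_j,G_{j-1})\le\ell2^{1-j}\sum_AN_A|\hat p_A-p_A|\le\ell2^{-j}\sqrt{2N\Delta_j}. \tag{11}
$$

**Step 2: averaging over levels.** Set $\bar G_0=H$ and $\bar D_0=0$, and define
$$
\bar G_J=\tfrac18\bar G_{J-1}+\tfrac78G_J,\qquad\bar D_J=\tfrac18\bar D_{J-1}+\tfrac78D_J.
$$
By convexity, $N\,\mathrm{KL}(\bar G_J\|H)\le\bar D_J$ and $W_1(\bar G_J,H_N)\to0$. By induction,
$$
\bar D_J=\sum_{j=1}^J(1-8^{j-J-1})\Delta_j,\qquad\bar G_J=H+\sum_{j=1}^J(1-8^{j-J-1})(G_j-G_{j-1}). \tag{12}
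$$
With $w_j=\frac78 8^{j-J}$, it follows that
$$
\bar D_J-\bar D_{J-1}=\sum_{j=1}^Jw_j\Delta_j\ge0,\qquad \bar G_J-\bar G_{J-1}=\sum_{j=1}^Jw_j(G_j-G_{j-1}).
$$
Since $\sum_{j\le J}w_j4^{-j}\le2\cdot4^{-J}$, inequality (11) and Cauchy–Schwarz yield
$$
N\,W_1(\bar G_J,\bar G_{J-1})\le2\ell\,2^{-J}\sqrt{N(\bar D_J-\bar D_{J-1})}. \tag{13}
$$

**Step 3: definition of $Y$.** By (10), (12) and successive conditioning,
$$
\log\mathbb Ee^{\bar D_J}\le\sum_{j=1}^J2^{j-1}\log\big(2\cdot8^{J+1-j}\big)\le2^J\log2\sum_{i\ge1}2^{-i}(1+3i)\le5\cdot2^J.
$$
Thus $\mathbb P(\bar D_J>u+6\cdot2^J)\le e^{-u-2^J}$.

For $2^j\ge N$, put $z_j=2e\,2^j/N$. There are $\binom{2^j+N-1}{N}\le z_j^N$ possible count vectors at level $j$. The contribution of each to $\mathbb Ee^{D_j}$ is its probability under the multinomial distribution with its own frequencies, which is at most one. Therefore
$$
\mathbb P(D_j>u+2N\log z_j)\le e^{-u}z_j^{-N}\le e^{-u}/z_j.
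$$

Let $Y$ be the smallest nonnegative number such that
$$
\bar D_J\le Y+6\cdot2^J\ \text{ for all }J,\qquad D_j\le Y+2N\log z_j\ \text{ whenever }2^j\ge N.
$$
A union bound gives $\mathbb P(Y>u)\le e^{-u}\big(\sum_{J\ge1}e^{-2^J}+1/e\big)\le e^{-u}$.

**Step 4: the case $m\le N$.** Let $J_0\ge0$ be the smallest integer with $2^{J_0}\ge m$. Put $y=Y+6\cdot2^{J_0}$, so that $y\le Y+12(1+m)$. If $\bar D_J\le y$ for all $J$, take $G=\bar G_J$ with $J$ large.

Otherwise, let $J$ be the first index with $\bar D_J>y$. Then $J>J_0$. Define
$$
\phi=\frac{\bar D_J-y}{\bar D_J-\bar D_{J-1}}\in(0,1],\qquad G=\phi\bar G_{J-1}+(1-\phi)\bar G_J.
$$
Convexity gives $N\,\mathrm{KL}(G\|H)\le y$. Moreover,
$$
\phi^2(\bar D_J-\bar D_{J-1})\le\bar D_J-y\le6\cdot2^J,\qquad\bar D_i-\bar D_{i-1}\le\bar D_i-y\le6\cdot2^i\quad(i>J).
$$
Summing (13) along the sequence $G,\bar G_J,\bar G_{J+1},\dots$ gives
$$
N\,W_1(G,H_N)\le2\ell\sqrt{6N}\sum_{i>J_0}2^{-i/2}\le12\ell\sqrt{N/m}.
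$$

**Step 5: the case $m>N$.** Choose $j$ with $m^2/N\le2^j<2m^2/N$, and take $G=G_j$. Then $N\,W_1(G,H_N)\le\ell(N/m)^2$ and
$$
D_j\le Y+2N\log(4em^2/N^2)\le Y+5m.\qquad∎
$$

#### 6.1.3 Proof of Theorem 2

Lowering $\beta$ if necessary, assume $1\le\beta\le3/2$, so that $\nu=1/(2\beta)$. By (4), $\mathbb EW_1(F_n,F)\le7/\sqrt n$. For $x\le2$, the claim therefore follows from Markov's inequality with $G=F$. Let $x>2$.

We apply Lemma 8 on dyadic shells, and then recover the additional entropy by moving mass back to $F$. Far shells that contain unusually many samples need separate treatment. They are harder to approximate, but moving mass out of them recovers more entropy per unit of distance.

**Step 1: shells.** Let $S$ be the smallest integer with $2^S\ge8x$, so that $S\lesssim\log x$. Define
$$
A_0=[-1,1],\qquad A_s=\{2^{s-1}<|t|\le2^s\}\ \ (1\le s\le S),\qquad A_{S+1}=\{|t|>2^S\}.
$$
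Let $p_s=F(A_s)$ and $F^s=F(\cdot|A_s)$. Let $N_s$ and $F_n^s$ be the number and the EDF of the samples in $A_s$. Terms carrying a factor $N_s=0$ are taken to be zero. With $a_s=2^{(s-1)\beta}$, condition (C) gives $p_s\le e^{1-a_s}$. Put
$$
D_*=\sum_{s=0}^{S+1}N_s\log\frac{N_s}{np_s}.
$$

Revealing the counts one at a time writes $D_*$ as a sum of $S+1$ terms, each of which conditionally satisfies (9). Given the shell of every sample, the subsamples are independent. Lemma 8, with $\ell=2^{s+1}$, then provides conditionally independent variables $Y_0,\dots,Y_S$, where $Y_s=0$ for an empty shell. The conditional expectation of each $e^{(1-\theta)Y_s}$ is at most $1/\theta$. Hence
$$
\mathbb E\exp\Big((1-\theta)\Big(D_*+\sum_{s\le S}Y_s\Big)\Big)\le(2/\theta^2)^{S+1}.
$$
Take $\theta=1/x$. By Markov's inequality, with probability at least $1-e^{-x}/2$,
$$
D_*+\sum_{s\le S}Y_s\le\frac{x+\log2+(S+1)\log(2x^2)}{1-1/x}\le x+C_1x^{1/3}. \tag{14}
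$$

For the last shell, let $R=N_{S+1}W_1(F_n^{S+1},F^{S+1})$. Applying (4) conditionally,
$$
\mathbb ER\le\sqrt n\int e^{(1-\max\{|t|,2^S\})/2}\,dt\lesssim\sqrt n\,e^{-2x}.
$$
So $R\lesssim\sqrt n\,e^{-x}$ with probability at least $1-e^{-x}/2$. For the rest of the proof, fix a sample for which this bound and (14) hold.

We shall choose numbers $m_s>0$ for $s\le S$. Let $G^s$ be the distribution that Lemma 8 gives for $m_s$, let $G^{S+1}=F^{S+1}$, and put $G'=\sum_s(N_s/n)G^s$. By (6), (14) and $S\lesssim x^{1/3}$,
$$
n\,\mathrm{KL}(G'\|F)\le x+C_2x^{1/3}+12\sum_{s\le S}m_s. \tag{15}
$$
Also, $nW_1(G',F_n)\le R+\sum_{s\le S}e_s$, where
$$
e_s:=N_sW_1(G^s,F_n^s)\lesssim2^s\min\big\{(N_s/m_s)^{1/2},\ (N_s/m_s)^2,\ N_s\big\}. \tag{16}
$$
The third bound holds because both distributions are supported in $[-2^s,2^s]$.

**Step 2: ordinary shells.** Call $s\le S$ *crowded* if $a_s\ge8$ and $N_s>ne^{-a_s/2}$. Call it *ordinary* otherwise. Every ordinary shell has $N_s\le ne^{4-a_s/2}$. For these shells take $m_s=x^{1/3}2^{-s}$. Then
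$$
\sum_{\text{ordinary}}m_s\le2x^{1/3},\qquad\sum_{\text{ordinary}}e_s\lesssim\frac{\sqrt n}{x^{1/6}}\sum_{s\ge0}2^{3s/2}e^{-a_s/4}\lesssim\frac{\sqrt n}{x^{1/6}}. \tag{17}
$$

**Step 3: crowded shells.** In Steps 3 and 4, the index $i$ runs over crowded shells only. For these,
$$
\log\frac{N_i}{np_i}\ge\frac{a_i}2-1\ge1+\frac{a_i}4. \tag{18}
$$
Put $B_s=\sum_{i\ge s}a_iN_i$. We can write $D_*$ as the sum over all shells of the nonnegative terms $N_s\log(N_s/(np_s))-N_s+np_s$. By (18) and (14), $B_0\le4D_*\lesssim x$. Since $2^s/a_s$ is nonincreasing in $s$, we obtain
$$
N_i\lesssim\frac x{a_i},\qquad\sum_{i\ge s}2^iN_i\le\frac{2^s}{a_s}B_s. \tag{19}
$$

Let $\bar s$ be the largest integer with $a_{\bar s}\le\sqrt x$, and put $\mu_s=(xa_s)^{1/3}$. Because $\beta\le3/2$,
$$
\frac{2^s}{a_s}\mu_s=2a_s^{1/\beta-2/3}x^{1/3}\le2x^\nu\qquad(0\le s\le\bar s). \tag{20}
$$

Suppose first that $B_s<600\mu_s$ for all $0\le s\le\bar s$. Take $m_i=1$. The third bound in (16), with (19) and (20) at $s=0$, gives $\sum_ie_i\lesssim x^\nu$. Also $\sum_i m_i\le S+1\lesssim x^{1/3}$. In this case put $G''=G'$ and go to Step 5.

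Otherwise, let $k$ be the largest $s\in\{0,\dots,\bar s\}$ with $B_s\ge600\mu_s$. Take
$$
m_i=\mu_k2^{-|i-k|/4},\qquad\text{so that}\qquad\sum_im_i\le12\mu_k.
$$
Note that $x/(a_k\mu_k)=(\mu_k/a_k)^2$. We claim that $\sum_ie_i\lesssim x^\nu$ in this case too.

- For $i\le k$, the first bounds in (16) and (19) give
$$
e_i\lesssim2^i\Big(\frac x{a_im_i}\Big)^{1/2}=\frac{2^k\mu_k}{a_k}\,2^{-(k-i)(7/8-\beta/2)}.
$$
Since $7/8-\beta/2\ge1/8$, the sum of these terms is $\lesssim x^\nu$ by (20).

- If $k<\bar s$, then $B_{k+1}<600\mu_{k+1}$. The third bound in (16), with (19) and (20) at $s=k+1$, gives $\sum_{i>k}e_i\lesssim x^\nu$.

- If $k=\bar s$, then $a_k\asymp\mu_k\asymp\sqrt x$. For $i>k$, the second bound in (16) gives
$$
e_i\lesssim2^i\Big(\frac x{a_im_i}\Big)^2\lesssim2^k\,2^{-(i-k)(2\beta-3/2)}.
$$
Since $2\beta-3/2\ge1/2$, the sum of these terms is $\lesssim2^k\le2x^\nu$.

This proves the claim.

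**Step 4: recovering the entropy spent on crowded shells.** Let $\phi=600\mu_k/B_k\le1$. Put $\phi_s=\phi$ if $s$ is crowded and $s\ge k$, and $\phi_s=0$ otherwise. With $M=\sum_s\phi_sN_s$, define
$$
G''=\sum_s(1-\phi_s)\frac{N_s}nG^s+\frac MnF.
$$
Let $d_s=\log(N_s/(np_s))+\mathrm{KL}(G^s\|F^s)$, so that $n\,\mathrm{KL}(G'\|F)=\sum_sN_sd_s$. We use convexity to remove the component $F$, and apply (6) to the normalized remainder. This gives
$$
\begin{aligned}
n\,\mathrm{KL}(G''\|F)&\le\sum_s(1-\phi_s)N_s\Big[d_s+\log(1-\phi_s)+\log\frac n{n-M}\Big]\\
&\le\sum_s(1-\phi_s)N_sd_s+M\\
&=n\,\mathrm{KL}(G'\|F)-\phi\sum_{i\ge k}N_i(d_i-1).
\end{aligned}
$$
Here terms of weight zero are omitted, and the second line uses $(n-M)\log\frac n{n-M}\le M$.

By (18), the amount subtracted is at least $\phi B_k/4=150\mu_k\ge12\sum_im_i$. It therefore cancels the contribution of the crowded shells to (15). Since $W_1(G^i,F)\le2^i+1$, inequalities (19) and (20) bound the distance moved:
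$$
nW_1(G'',G')\le\phi\sum_{i\ge k}N_i(2^i+1)\le2\phi\,\frac{2^k}{a_k}B_k\lesssim x^\nu.
$$

**Step 5: recovering the remaining entropy.** In both cases of Step 3, we have found $G''$ with
$$
n\,\mathrm{KL}(G''\|F)\le y:=x+C_3x^{1/3},\qquad nW_1(G'',F_n)\lesssim\sqrt n\,x^{-1/6}+x^\nu.
$$
Let $G=(x/y)G''+(1-x/y)F$. By convexity, $G\in\mathcal B(x/n)$. By Lemma 1,
$$
nW_1(G,G'')=\Big(1-\frac xy\Big)\,nW_1(G'',F)\lesssim x^{-2/3}\big(\sqrt{ny}+y\big)\lesssim\sqrt n\,x^{-1/6}+x^{1/3}.
$$
As $\nu\ge1/3$, the triangle inequality completes the proof. ∎

### 6.2 Proofs for Section 4

**Proof of Theorem 3.** We may assume $x>0$. Every $G\in\mathcal B(x/n)$ satisfies $|\rho(G)-\rho(F)|\le\epsilon$. Otherwise, by continuity, $tG+(1-t)F$ would violate this inequality for some $t<1$. Convexity would then give $I(\epsilon)\le tx/n<x/n$, a contradiction.

For the distribution $G$ in Theorem 2, we therefore have
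$$
|\rho_n-\rho(F)|\le|\rho(G)-\rho(F)|+L\,W_1(F_n,G)^\kappa\le\epsilon+L[C\sigma r_\beta(n,x)]^\kappa.\qquad∎
$$

**Proof of Corollary 4.** Let $\eta_n$ be the maximum of $LC\sigma r_\beta(n,x)$ over $nI(\epsilon)/2\le x\le nI(\epsilon)$. Then $\eta_n=O(n^{\nu-1})$. For large $n$, the number $x=nI(\epsilon-\eta_n)=nI(\epsilon)-O(n^\nu)$ lies in this range. Apply Theorem 3 with accuracy $\epsilon-\eta_n$. ∎

**Proof of Theorem 5.** Apply (7) to $G|_\tau$ and $H|_\tau$ with truncation level $\tau/K$. Both integrals vanish, and $(H|_\tau)|_{\tau/K}=H|_\tau$. Hence
$$
|\rho(G|_\tau)-\rho(H|_\tau)|\le L_1(\tau/K)^\gamma\,W_1(G|_\tau,H|_\tau)^{\alpha_1}. \tag{21}
$$
Clipping does not increase $W_1$. The proof of Theorem 3 thus applies to the functional $G\mapsto\rho(G|_\tau)$, with $\rho(F)$ as the target value.

For general $F$, apply Theorem 2 to the clipped sample. Its distribution $F|_\tau$ satisfies (C) with $\sigma=\tau$ and $\beta=2$. We obtain $H$ with $n\,\mathrm{KL}(H\|F|_\tau)\le x$ and $W_1(F_n|_\tau,H)\le C\tau r_2(n,x)$. Define $G$ by letting $dG/dF$ be the density of $H$ with respect to $F|_\tau$, composed with the clipping map. Then $G|_\tau=H$ and $G\in\mathcal B(x/n)$, and we conclude from (21) as before. ∎

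### 6.3 Proofs for Section 5

#### 6.3.1 Proof of Proposition 6

Take $G$ with $\mathrm{KL}(G\|F)<\infty$ and $|\rho(G)-\rho(F)|>\epsilon$. By Lemma 1, $G$ has a finite mean. Let $P_n$ and $Q_n$ be the probabilities of the event in the proposition when sampling from $F$ and $G$, respectively.

Under $G$, we have $W_1(F_n,G)\to0$ almost surely, so $Q_n\to1$. The data processing inequality gives
$$
n\,\mathrm{KL}(G\|F)\ge\mathrm{kl}(Q_n\|P_n)\ge Q_n\log(1/P_n)-\log2.
$$
Divide by $n$, let $n\to\infty$, and take the infimum over $G$. The argument for (T2) is the same, using (21). ∎

#### 6.3.2 A test function

We combine a deviation of probability about $e^{-x}$ with ordinary sampling noise in $m$ small cells. The noise is present with constant conditional probability, but fitting it takes entropy of order $m$. Write $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 9.** Let $f$ be a bounded $\Lambda$-Lipschitz function with $\int e^fdF=1$. Put $dQ=e^fdF$, $x=n\,\mathrm{KL}(Q\|F)$ and $\omega^2=n\operatorname{Var}_Q(f)$.

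Let $h:\mathbb R\to[0,1]$ be $(1/\ell)$-Lipschitz, and put $U=\{0<h<1\}$ and $N=nQ(U)$. Suppose that $f$ is constant on $U$, and that $h(X)$ is uniform on $(0,1)$ given $X\in U$.

Let $m$ be a positive integer, put $w=m/1024$, and suppose that
$$
N\ge4m,\qquad20\operatorname{osc}f\le w\le\omega/2.
$$
Then, with probability at least
$$
\frac1{16}e^{-x+w}\Big(\frac w{10\omega}-e^{-m/2}\Big), \tag{22}
$$
there is a bounded function $\varphi$, with Lipschitz constant at most $\lambda=\Lambda+m^{3/2}/(\ell\sqrt N)$, such that
$$
\int\varphi\,dF_n-\log\int e^\varphi dF\ge\frac{x+2w}n. \tag{23}
$$
On this event, $W_1(F_n,\mathcal B(x/n))\ge2w/(n\lambda)$.

*Proof.* Let $\Sigma=\sum_{i=1}^nf(X_i)$, and let $M$ be the number of samples in $U$. Consider the event
$$
\mathcal E=\{x-2w<\Sigma\le x-w,\ M\ge N/2\}.
$$
Under $Q^{\otimes n}$, the sum $\Sigma$ has mean $x$ and variance $\omega^2$. By the Berry–Esseen theorem, its distribution function is uniformly within $(\operatorname{osc}f)/\omega$ of the corresponding normal one. The standard normal density exceeds $0.24$ on $[-1,0]$. Chernoff's bound gives $Q^{\otimes n}(M<N/2)\le e^{-N/8}\le e^{-m/2}$. Hence
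$$
Q^{\otimes n}(\mathcal E)\ge\frac{0.24w-2\operatorname{osc}f}\omega-e^{-m/2}\ge\frac w{10\omega}-e^{-m/2}.
$$
Changing measure, $\mathbb P(\mathcal E)=\mathbb E_Q[e^{-\Sigma}1_{\mathcal E}]\ge e^{-x+w}Q^{\otimes n}(\mathcal E)$.

Under $\mathbb P$, condition on which samples lie in $U$ and on the values of the others. This determines whether $\mathcal E$ occurs, because $f$ is constant on $U$. Suppose that it does. The $M$ values $h(X_i)$ with $X_i\in U$ are conditionally independent and uniform. For $1\le k\le m$, put
$$
g_k(u)=\sin(2\pi mu)\,1\{(k-1)/m\le u\le k/m\},\qquad Z_k=\sum_{i=1}^ng_k(h(X_i)).
$$
Samples outside $U$ contribute zero to $Z_k$. Conditionally, $Z_k$ has mean zero, variance $v=M/(2m)\ge1$, and fourth moment at most $v+3v^2\le4v^2$. Hölder's inequality shows that the conditional mean of $|Z_k|$ is at least $\sqrt v/2$.

Thus $Z=\sum_k|Z_k|$ has conditional mean at least $m\sqrt v/2$, and its conditional second moment is at most $m^2v$. By the Paley–Zygmund inequality, with conditional probability at least $1/16$,
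$$
Z\ge m\sqrt v/4\ge\sqrt{mN}/8.
$$

On this event, set
$$
g=\sum_k\operatorname{sign}(Z_k)\,g_k\circ h,\qquad\delta=\tfrac1{16}\sqrt{m/N},\qquad\varphi=f+\delta g.
$$
The Lipschitz constant of $\varphi$ is at most $\Lambda+2\pi m\delta/\ell\le\lambda$. We have $|g|\le1_U$ and $\int g\,dQ=0$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$
n\log\int e^\varphi dF=n\log\int e^{\delta g}dQ\le\delta^2N=4w.
$$
On the other hand,
$$
n\int\varphi\,dF_n=\Sigma+\delta Z\ge x-2w+m/128=x+6w.
$$
This proves (23). By (5), every $G\in\mathcal B(x/n)$ then satisfies $\int\varphi\,d(F_n-G)\ge2w/n$. The last claim follows from (3). ∎

#### 6.3.3 Proof of Theorem 7

Throughout, $x_0\le x\le n$, with $x_0$ sufficiently large. The constant $c_0$ is taken sufficiently small.

**Part (a).** Let $\chi(u)=\min\{1,(2-4u)^+\}$. For $\theta\ge0$, put
$$
f_\theta(t)=\theta\chi(F(t))-\log\int_0^1e^{\theta\chi(u)}du,\qquad dQ_\theta=e^{f_\theta}dF.
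$$
Since $F(X)$ is uniform, the variance $V(\theta)$ of $\chi\circ F$ under $Q_\theta$ is a positive continuous function that does not depend on $F$. We have $\mathrm{KL}(Q_\theta\|F)=\int_0^\theta tV(t)\,dt$, which increases to $\log4>1$. Let $\theta_1$ be the absolute constant at which it equals one.

Choose $\theta\le\theta_1$ with $n\,\mathrm{KL}(Q_\theta\|F)=x$. As $V\asymp1$ on $[0,\theta_1]$, we have $\theta\asymp\sqrt{x/n}$. Apply Lemma 9 with
$$
f=f_\theta,\qquad h=\min\{4F,1\},\qquad m=\lfloor x^{1/3}\rfloor.
$$
Here $\Lambda=4b\theta$, $1/\ell=4b$, $\operatorname{osc}f\le\theta_1$ and $\omega^2=n\theta^2V(\theta)\asymp x$. The function $f$ equals its maximum on $U$, and $F(U)=1/4$, so $N\ge n/4$. The hypotheses of the lemma hold for large $x_0$, and $\lambda\lesssim b\sqrt{x/n}$. Hence
$$
\frac{2w}{n\lambda}\gtrsim\frac1{b\sqrt n\,x^{1/6}}.
$$
Since $w\asymp x^{1/3}$ and $w/\omega\asymp x^{-1/6}$, the probability (22) is at least $e^{-x+c_0x^{1/3}}$.

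**Part (b).** Let $F$ be the mixture of the uniform distributions on the blocks $[4^j,2\cdot4^j]$, $j\ge0$. The weights are $p_j=\exp(-4^{j\beta})$ for $j\ge1$, and $p_0=1-\sum_{j\ge1}p_j$. The density of $F$ is at most one, and
$$
\mathbb E\exp(|X/4|^\beta)\le e^{1/2}+\sum_{j\ge1}e^{-4^j/2}<e.
$$
By (a), it suffices to treat the case $x^\nu/n>n^{-1/2}x^{-1/6}$. As $x\le n$, this forces $\beta<3/2$ and $n<x^{4/3}$.

Let $\zeta=10^{-5}$. Choose $j\ge1$ such that $a=4^{j\beta}$ lies in $(\zeta\sqrt x/8,\ \zeta\sqrt x\,]$, and put $\ell=4^j$ and $p=e^{-a}$. Since $\mathrm{kl}(\frac12\|p)>1$, there is $q\in(p,\frac12)$ with $n\,\mathrm{kl}(q\|p)=x$.

Let $f$ equal $\log(q/p)$ on block $j$. Let it equal $\log\frac{1-q}{1-p}$ outside this block and its two adjacent gaps. Interpolate linearly across the gaps, each of which has length at least $\ell/2$. Take
$$
h(t)=\min\{1,(t/\ell-1)^+\},\qquad m=\lfloor\sqrt x\rfloor.
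$$

To estimate the quantities in Lemma 9, we use
$$
q\log(q/p)-q\le\mathrm{kl}(q\|p)\le q\log(q/p)\le qa.
$$
The upper bound gives $N=nq\ge x/a\ge1$. Hence $\log(q/p)\ge a-\log n\ge a/2+1$, and the lower bound gives $N\le2x/a$. Also, $\operatorname{osc}f=\log\frac{q(1-p)}{p(1-q)}\in[a/2,a]$. It follows that
$$
N\ge4m,\qquad20\operatorname{osc}f\le w,\qquad\omega^2=N(1-q)(\operatorname{osc}f)^2\asymp x^{3/2}.
$$
So Lemma 9 applies, with $\lambda\le(2a+m)/\ell\lesssim\sqrt x/\ell$. We obtain
$$
\frac{2w}{n\lambda}\gtrsim\frac\ell n=\frac{a^{1/\beta}}n\gtrsim\frac{x^\nu}n\ge\frac{r_\beta(n,x)}2.
$$
Since $w\asymp\sqrt x$ and $w/\omega\asymp x^{-1/4}$, the probability (22) is again at least $e^{-x+c_0x^{1/3}}$.

**Part (c).** In the proof of (a), the test function $\varphi$ and all $f_\theta$ with $\theta\le\theta_1$ have Lipschitz constants at most $L=C_4b$. Define
$$
\rho(G)=\sup\Big\{\int\psi\,dG-\log\int e^\psi dF:\ \psi\text{ bounded and }L\text{-Lipschitz}\Big\}.
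$$
Then $\rho(F)=0$, and $\rho$ is of type (T1) with $\kappa=1$. By (5), $0\le\rho(G)\le\mathrm{KL}(G\|F)$. Taking $\psi=f_\theta$ shows that the upper bound is attained at $Q_\theta$ for all $\theta\le\theta_1$. Thus $I(\epsilon)=\epsilon$ on $[0,1)$.

Finally, take $x=n/2$ in the proof of (a). Inequality (23) gives $\rho_n>1/2$ with the required probability. ∎

## 7 Conclusions

For every Wasserstein–Hölder risk measure and every distribution with an exponential moment, the plug-in estimate satisfies a Chernoff-type bound with the exact exponent, after a small shift of the accuracy. We determined the order of this shift for failure probabilities between $e^{-n}$ and a small constant. For Lipschitz risk measures and sub-Gaussian distributions, it is $n^{-2/3}$ at fixed accuracy.

We have not computed a numerical value for $C$, and we do not claim that the shift is optimal for $x>n$. The lower bounds concern the class (T1) as a whole. Particular risk measures may admit smaller shifts, and we leave open the optimal shift for subclasses such as coherent risk measures.
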